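# Geodesics and a Sharp Length-Space Threshold for a Generalized Wasserstein Embedding of Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signed cumulative distribution transform embeds time series, equipped with a generalized Wasserstein metric, in a Hilbert space. Li, Rubaiyat and Rohde showed that a geodesic joins a signal to each of its increasing deformations, and that some pairs of signals have no geodesic. We determine all pairs that are joined by a geodesic. We then prove that the space of signals is nevertheless a length space, and that its subspace of $L^q$ signals is a length space if and only if $q<3$. The threshold is located exactly on an Orlicz scale.

## 1. Introduction

Transport metrics compare signals by the displacement needed to turn one into the other. On the line they can be linearized: the cumulative distribution transform (CDT) maps probability densities isometrically onto a convex subset of $L^2$ (Park et al., 2018). The signed cumulative distribution transform (SCDT) applies the CDT separately to the positive and negative parts of a signal (Aldroubi et al., 2022). It has been used for parameter estimation (Thareja et al., 2022) and image classification (Gong et al., 2023).

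The two parts of a signal must be mutually singular, and this makes the range of the SCDT non-convex. Li et al. (2022) studied the resulting geometry. Their main result, Theorem 2.1, gives a geodesic between $s$ and $\varphi'\,s\circ\varphi$ for an increasing differentiable deformation $\varphi$. Their Theorem 2.5 exhibits a pair with no geodesic. These results leave open which pairs have a geodesic, and how long paths must be when there is none.

We address both questions. For signals taking both signs, a geodesic exists exactly when the P–P plots of the positive part against the negative part agree (Theorem 2.1). For arbitrary signals, the distance is the infimum of the lengths of paths, because positive mass can cross negative mass without overlapping it at any instant. Such a crossing is possible within $L^q$ for $q<3$ and impossible within $L^3$ (Theorem 2.4 and Corollary 2.5).

Several ingredients come from earlier work. The P–P plot is the ordinal dominance curve of statistics (Bamber, 1975). Ronan (2022) studied signed measures whose two parts are carried by one optimal transport kernel, with particular attention to the line. Condition (ii) of Theorem 2.1 is his compatibility condition for the normalized parts; the new point is that a geodesic forces it. Our use of small droplets and countable concatenations of paths follows Liu et al. (2019), who showed that the intrinsic distance between characteristic functions equals the Wasserstein distance. The threshold is an anisotropic counterpart of results on Jacobians under minimal integrability (Iwaniec & Sbordone, 1992; Kauhanen et al., 2003), and one half of its proof uses Lipschitz truncation (Acerbi & Fusco, 1984). The crossing path was suggested by Hencl's (2011) homeomorphism with vanishing Jacobian, although its construction is different.

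Throughout, $S$ is the set of $s\in L^1(\mathbb R)$ with $\int x^2|s|\,dx<\infty$, and $\|s\|$ is the $L^1$ norm. All statements and proofs remain valid if signals are required to have bounded support. We write $I=(0,1)$, denote Lebesgue measure by $|\cdot|$, and identify densities with measures. The constant $c$ may change from line to line.

## 2. The Transform and the Path Geometry of Time Series

Section 2.1 fixes notation, Section 2.2 contains the main theorems, and Section 2.3 gives examples. Supporting results are proved in the Appendix.

### 2.1. The SCDT, Its Metric, and the P–P Plot

The metric does not depend on the reference signal (Aldroubi et al., 2022), so we take $s_0=\mathbb 1_I$. For $s\in S$ put $a=\|s^+\|$ and $b=\|s^-\|$. If $a>0$, let $\mu=s^+/a$, let $F$ be its distribution function, and let $f=F^\dagger$ be its quantile function. If $a=0$, put $f=0$. Define $\nu,G,g$ from $s^-$ in the same way. Objects belonging to a second signal $\tilde s$ carry a tilde. The SCDT and the generalized Wasserstein metric are
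$$\widehat s=(f,a,g,b),\qquad D_S(s,\tilde s)=\big\|\widehat s-\widehat{\tilde s}\big\|_{(L^2(I)\times\mathbb R)^2}.$$
A tuple with $a,b>0$ and non-decreasing $f,g\in L^2(I)$ lies in the range $\widehat S$ exactly when $f_\sharp s_0$ and $g_\sharp s_0$ have densities and are mutually singular.

A *geodesic* is a path whose length equals the distance between its endpoints. A metric space is a *length space* if every distance is the infimum of the lengths of connecting paths in that space. Geodesics in a Hilbert space are segments. Hence, as noted by Li et al. (2022), a geodesic from $s$ to $\tilde s$ exists exactly when
$$(f_\alpha,a_\alpha,g_\alpha,b_\alpha):=(1-\alpha)\widehat s+\alpha\widehat{\tilde s}\tag{1}$$
lies in $\widehat S$ for all $\alpha\in[0,1]$. It is then unique up to parametrization.

Put $h(u,v)=f(u)-g(v)$ on $I^2$. Call $s$ *two-signed* if $a,b>0$, and in that case define its *P–P plot* by
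$$R_s(u)=G(f(u))=|\{v:h(u,v)>0\}|.$$
For a two-signed signal, $h\ne0$ a.e., and $\{h>0\}$ is the subgraph of $R_s$ up to a null set. For two such signals,
$$|\{h\tilde h<0\}|=\|R_s-R_{\tilde s}\|_{L^1(I)}\le\|F-\tilde F\|_\infty+\|G-\tilde G\|_\infty.\tag{2}$$
The inequality follows by inserting $\tilde G\circ f$ and using $\int_I|\tilde G\circ f-\tilde G\circ\tilde f|=\int|F-\tilde F|\,\tilde\nu$. Weak convergence to a density implies uniform convergence of distribution functions. So $s\mapsto R_s\in L^1(I)$ is $D_S$-continuous on two-signed signals.

### 2.2. Geodesic and Length Properties

We begin with a necessary and sufficient condition for a geodesic. It assumes nothing about the number of sign changes.

**Theorem 2.1.** *Let $s,\tilde s\in S$. If both are non-negative or both are non-positive, they are joined by a geodesic. In every other case, they are joined by a geodesic if and only if*
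$$\big(f(u)-g(v)\big)\big(\tilde f(u)-\tilde g(v)\big)\ge0\quad\text{for a.e. }(u,v)\in I^2.\tag{3}$$
*For two-signed signals, (3) is equivalent to each of the following:*

*(i) $R_s=R_{\tilde s}$;*

*(ii) a single non-decreasing map $T$ satisfies $T_\sharp\mu=\tilde\mu$ and $T_\sharp\nu=\tilde\nu$.*

*Proof.* Let $0<\alpha<1$. If $a+\tilde a>0$, then $a_\alpha>0$. Lemma A.1 also gives $f_\alpha'>0$ a.e., so $\mu_\alpha=(f_\alpha)_\sharp s_0$ has a density. The same holds for $\nu_\alpha=(g_\alpha)_\sharp s_0$ if $b+\tilde b>0$. This proves the first assertion. In the other cases both sums are positive, and we must decide whether $\mu_\alpha\perp\nu_\alpha$ for all $\alpha\in I$.

*Necessity.* Let $F_\alpha,G_\alpha$ be the distribution functions. As densities take their derivatives where these exist, and $0$ elsewhere. Put
$$W(\alpha,x)=\mu_\alpha(x)\,\nu_\alpha(x)\,\big|(\tilde f-f)(F_\alpha(x))-(\tilde g-g)(G_\alpha(x))\big|,$$
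with $W=0$ where $\mu_\alpha\nu_\alpha=0$. We claim that
$$|\{h\tilde h<0\}|=\int_0^1\!\!\int_{\mathbb R}W\,dx\,d\alpha.\tag{4}$$
If a geodesic exists, then $W=0$ a.e., so (4) gives (3).

Let $U_+$ be the set of full measure on which $f,\tilde f$ are differentiable and $f'+\tilde f'>0$. Define $U_-$ likewise from $g,\tilde g$. On $C=\{h\tilde h<0\}\cap(U_+\times U_-)$ set
$$\tau=\frac{h}{h-\tilde h}\in I,\qquad\Lambda(u,v)=(\tau,f_\tau(u))=(\tau,g_\tau(v)).$$
The map $\Lambda$ is differentiable at every point of $C$. It is injective, because $\Lambda(u,v)=(\alpha,x)$ implies $u=F_\alpha(x)$ and $v=G_\alpha(x)$. Differentiating $f_\tau(u)=g_\tau(v)$ gives $\partial_v\tau=g_\tau'(v)/(\tilde h-h)$. Therefore
$$|\det D\Lambda|=f_\tau'(u)\,|\partial_v\tau|=\frac{f_\tau'(u)\,g_\tau'(v)}{|\tilde h-h|}=\frac1{W\circ\Lambda},$$
where the last step uses Lemma A.1. The change of variables formula holds for any injective map that is differentiable at every point of a measurable set (Fremlin, 2001, 263D). It gives $|C|=\int_{\Lambda(C)}W$.

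For fixed $\alpha$, almost every $x$ with $W(\alpha,x)>0$ has the form $x=f_\alpha(u)=g_\alpha(v)$ with $(u,v)\in U_+\times U_-$. At such a point $(1-\alpha)h+\alpha\tilde h=0$ and $h\ne\tilde h$. So $(u,v)\in C$ and $\Lambda(u,v)=(\alpha,x)$. Thus $W=0$ a.e. outside $\Lambda(C)$, which proves (4).

*Sufficiency.* Assume (3), and suppose first that one of the signals, say $s$, is two-signed. Then $f_\alpha(u)-g_\alpha(v)$ has the sign of $h$ a.e., so $G_\alpha\circ f_\alpha=R_s$ a.e. By Lemma A.2, mutual singularity depends only on this function. Hence $\mu\perp\nu$ implies $\mu_\alpha\perp\nu_\alpha$.

If neither signal is two-signed, we may assume $s\ge0\ge\tilde s$, with both non-zero. Then (3) reads $f(u)\tilde g(v)\le0$ a.e. So $f$ and $\tilde g$ have constant and opposite signs, and $\mu_\alpha,\nu_\alpha$ lie on opposite half-lines.

*The equivalent forms.* By (2), conditions (3) and (i) are equivalent. If (ii) holds, then $\tilde f=T\circ f$ and $\tilde g=T\circ g$ a.e., which gives (3). Conversely, assume (3) and let $M=(F+G)/2$. We have
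$$2M(f(u))=u+|\{v:h(u,v)>0\}|,\qquad 2M(g(v))=v+|\{u:h(u,v)<0\}|.$$
So $M\circ f=\tilde M\circ\tilde f$ and $M\circ g=\tilde M\circ\tilde g$ a.e. Since $\tilde M^\dagger\circ\tilde M$ is the identity $(\tilde\mu+\tilde\nu)$-a.e., the map $T=\tilde M^\dagger\circ M$ on $\{0<M<1\}$ satisfies (ii). ∎

**Remark 2.2.** If $\tilde s=\varphi'\,s\circ\varphi$ for an increasing differentiable bijection $\varphi$, then (ii) holds with $T=\varphi^{-1}$. This recovers the geodesics of Li et al. (2022).

**Corollary 2.3.** *The maximal sets of two-signed signals with convex SCDT image are exactly the level sets of $s\mapsto R_s$.*

*Proof.* Theorem 2.1 places every set with convex image inside one level set. The proof of sufficiency shows that a geodesic between two points of a level set stays in it. ∎

We now turn to paths that are not geodesics. Let $\Psi:[0,\infty)\to[1,\infty)$ be continuous, non-decreasing and doubling, meaning $\Psi(2\lambda)\le c\,\Psi(\lambda)$. Put
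$$\mathcal E(s)=\int|s|\,\Psi(|s|)^2\,dx,\qquad S_\Psi=\{s\in S:\mathcal E(s)<\infty\}.$$
By doubling, $S_\Psi$ is preserved by affine changes of $x$ and by multiplying $s^+$ or $s^-$ by a positive constant.

Lemma A.1 gives $\mathcal E(\mu)=\int_I\Psi(1/f')^2$. Along the segment (1) between two-signed signals we have $f_\alpha'\ge\min(f',\tilde f')$, and likewise for $g$. Hence
$$\mathcal E(\mu_\alpha)\le\mathcal E(\mu)+\mathcal E(\tilde\mu),\qquad\mathcal E(\nu_\alpha)\le\mathcal E(\nu)+\mathcal E(\tilde\nu).\tag{5}$$
In particular, geodesics between two-signed signals of $S_\Psi$ stay in $S_\Psi$.

**Theorem 2.4.** *The space $(S_\Psi,D_S)$ is a length space if and only if*
$$\int_1^\infty\frac{\Psi(\lambda)}{\lambda^2}\,d\lambda<\infty.\tag{6}$$
*If (6) fails, then the P–P plot is constant along every finite-length path of two-signed signals in $S_\Psi$. In that case, if two-signed $s,\tilde s\in S_\Psi$ are not joined by a geodesic, every path $p$ between them in $S_\Psi$ satisfies*
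$$\mathrm{Len}(p)^2\ge D_S(s,\tilde s)^2+4\min(a\tilde a,\,b\tilde b).\tag{7}$$

No bound on $\mathcal E$ along the path is assumed, only finiteness at each instant.

*Proof when (6) holds.* A *comb* of order $n$ and width $\varepsilon$ is a two-signed signal with
$$\mu=\frac1{n\varepsilon}\sum_{i=1}^n\mathbb 1_{\{|x-x_i|<\varepsilon/2\}},\qquad\nu=\frac1{n\varepsilon}\sum_{j=1}^n\mathbb 1_{\{|x-y_j|<\varepsilon/2\}}.$$
The $2n$ intervals, called teeth, are disjoint, and each list of nodes $(x_i)$, $(y_j)$ is increasing.

Combs are dense in $S$. To see this, approximate $a,b$ by positive numbers. Approximate $f,g$ by non-decreasing step functions on $n$ equal subintervals of $I$, with $2n$ distinct values in all. Then take $\varepsilon$ small.

*Step 1: a common order and width.* Let $s,\tilde s$ be combs and let $\eta>0$. Take a large common multiple $n$ of their orders, and cut all teeth into pieces of normalized mass $1/n$. Shrink each piece about its midpoint to a small width $\varepsilon$. This gives combs $s',\tilde s'$ of order $n$ with the same P–P plots as $s,\tilde s$ respectively. For large $n$, Theorem 2.1 and (5) join $s$ to $s'$, and $\tilde s$ to $\tilde s'$, by geodesics in $S_\Psi$ of length at most $\eta$.

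Fix such an $n$. Let $d$ be the least distance between two nodes of $s'$ or between two nodes of $\tilde s'$. It does not depend on $\varepsilon$, and we take $\varepsilon<d/4$.

*Step 2: removing collisions.* Along the segment (1) from $s'$ to $\tilde s'$, the teeth translate at constant speeds. Nodes of the same sign stay at least $d$ apart. For each $(i,j)$, the set of $\alpha$ with $|x_i-y_j|\le\varepsilon$ is either empty or a compact subinterval of $I$. In the latter case the two teeth are adjacent at both ends of the subinterval, in opposite orders.

On that subinterval, replace the two teeth of $\mu_\alpha$ and $\nu_\alpha$ by the two parts of the path in Proposition A.3, run forwards or backwards. Rescale it to masses $1/n$ and to the interval of radius $\varepsilon$ about $(x_i+y_j)/2$.

The mass belonging to any node stays within $3\varepsilon/2$ of that node. While a pair is being replaced, every other node is at distance at least $d-\varepsilon>3\varepsilon$ from both of its members. So the modified densities are mutually singular for every $\alpha$, and teeth of equal sign keep their order. With the masses $a_\alpha,b_\alpha$, they define a path in $S_\Psi$.

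Each of the at most $n^2$ replacements adds to the segment a Lipschitz loop of length $O(\varepsilon)$. Taking $\varepsilon$ small, we have joined $s$ to $\tilde s$ in $S_\Psi$ with length at most $D_S(s,\tilde s)+5\eta$.

*Step 3: arbitrary endpoints.* Given $s\in S_\Psi$, choose combs $s_k$, $k\ge1$, with $D_S(s_k,s)<2^{-k}\eta$. Join $s_k$ to $s_{k+1}$ with length at most $2^{1-k}\eta$. The concatenation of these paths extends continuously to $s$ and has length at most $2\eta$. Do the same for $\tilde s$, and join $s_1$ to $\tilde s_1$ by Step 2. The total length is at most $D_S(s,\tilde s)+10\eta$.

*Proof when (6) fails.* Let $(p_\alpha)_{\alpha\in[0,1]}$ be a finite-length path of two-signed signals in $S_\Psi$. After normalizing and reparametrizing, we may assume that it is Lipschitz and that $\|p_\alpha^\pm\|=1$. Proposition A.5 shows that $R_\alpha:=R_{p_\alpha}$ is constant if $\mathcal E(p_\alpha)$ is bounded. We remove this assumption by a category argument.

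The function $\Phi(\lambda)=\int_0^\lambda\Psi^2$ is convex and, by doubling, comparable to $\lambda\Psi(\lambda)^2$. For any density $\mu$, Jensen's inequality, Lebesgue differentiation and Fatou's lemma give
$$\int\Phi(\mu)=\sup\sum_L|L|\,\Phi\big(\mu(L)/|L|\big).$$
The supremum is over finite families of disjoint bounded intervals $L$. Hence $\alpha\mapsto\int\Phi(p_\alpha^+)+\int\Phi(p_\alpha^-)$ is lower semicontinuous. It is also finite everywhere.

Let $K$ be the closed set of points that have no neighborhood on which $R_\alpha$ is constant, and suppose $K\ne\emptyset$. By Baire's theorem there is a relatively open interval $L\subseteq[0,1]$ meeting $K$ such that $\mathcal E(p_\alpha)$ is bounded on $K\cap L$.

Take $\alpha_0<\alpha_1$ in $K\cap L$. By continuity, $R_\alpha$ is constant on the closure of each component of $[\alpha_0,\alpha_1]\setminus K$. By Theorem 2.1, we may replace the path on each component by the constant-speed geodesic with the same endpoints. The new path on $[\alpha_0,\alpha_1]$ is Lipschitz, and $\mathcal E$ is bounded on it by (5). Proposition A.5 gives $R_{\alpha_0}=R_{\alpha_1}$.

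So $R_\alpha$ takes one value on $K\cap L$. Every component of $L\setminus K$ has an endpoint in $K\cap L$, so $R_\alpha$ is constant on $L$. This contradicts $K\cap L\neq\emptyset$. Hence $K=\emptyset$, and $R_\alpha$ is constant.

Finally, suppose $R_s\ne R_{\tilde s}$. A finite-length path between them in $S_\Psi$ must contain a signal that is not two-signed, say one with zero positive mass. Reverse the sign of the $a$-coordinate of the transformed path from that instant on. The length is unchanged, and the squared distance between the endpoints becomes $D_S(s,\tilde s)^2+4a\tilde a$. The case of zero negative mass is the same, so (7) holds. Pairs with $R_s\neq R_{\tilde s}$ exist in $S_\Psi$ by Example 3 below, so $S_\Psi$ is not a length space. ∎

**Corollary 2.5.** *With the metric $D_S$:*

1. *$S$ is a length space.*
2. *For $1\le q\le\infty$, the space $S\cap L^q$ is a length space if and only if $q<3$.*
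3. *The signals in $S$ with $\int|s|^3\log^{-\beta}(e+|s|)<\infty$ form a length space if and only if $\beta>2$.*

*Proof.* Since $S\subseteq L^1$, only the values of $\Psi$ at large $\lambda$ matter. Take these to be $1$, $\lambda^{(q-1)/2}$ and $\lambda\log^{-\beta/2}\lambda$ respectively. For $q=\infty$, use (7) and $S\cap L^\infty\subseteq S\cap L^3$. ∎

**Remark 2.6.** Because $S$ is a length space, a shortest path in $S$ must be a geodesic. So Theorem 2.1 also determines when a shortest path exists.

### 2.3. Examples

*Example 1.* Suppose two two-signed signals have finitely many sign changes. By (i), they are joined by a geodesic exactly when their lobes have the same sequence of signs, and corresponding lobes carry the same fraction of the mass of their sign. Thus $\mathbb 1_{(0,1)}-\mathbb 1_{(1,2)}$ and $2\cdot\mathbb 1_{(0,1)}-\mathbb 1_{(2,3)}$ are joined by a geodesic, although neither is a multiple of a deformation of the other.

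*Example 2.* Li et al. (2022) observed numerically that $s(x)=-\sin(3\pi x)$ and $\tilde s(x)=s(x^2)$ on $[0,1]$ have no geodesic. Here $R_s\equiv1/2$. The substitution $y=x^2$ introduces the decreasing weight $1/(2\sqrt y)$, so the first negative lobe of $\tilde s$ is heavier than the second. Hence $R_{\tilde s}>1/2$, which proves their observation.

*Example 3.* For $\sigma=\mathbb 1_{(-1,0)}-\mathbb 1_{(0,1)}$ we have $R_\sigma\equiv0$ and $R_{-\sigma}\equiv1$. For $q<3$, the infimum of the lengths of paths from $\sigma$ to $-\sigma$ in $S\cap L^q$ is $D_S(\sigma,-\sigma)=\sqrt2$, and it is not attained. In $S\cap L^3$, every such path has length at least $\sqrt6$.

*Example 4.* Theorem 2.1 needs densities. In the space of signed measures, $\delta_{-1}-\mathbb 1_I$ and $\delta_2-\mathbb 1_I$ are joined by a geodesic although (3) fails everywhere.

## 3. An Application: Measuring the Failure of Interpolation

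Li et al. (2022) interpret SCDT subspace classifiers by inspecting the signals $a_\alpha\mu_\alpha-b_\alpha\nu_\alpha$ obtained from (1). They ask for a quantitative description of geodesics that suits noisy data. For two-signed signals, the number
$$\kappa(s,\tilde s)=\|R_s-R_{\tilde s}\|_{L^1(I)}$$
provides one. It is computed from the endpoints alone, and it vanishes exactly when a geodesic exists. By (2), it is stable under perturbations that are small in $L^1$. It also bounds the overlap created by interpolation from below.

**Corollary 3.1.** *Let $s,\tilde s$ be two-signed and supported in a common interval of length $\ell$, with $\mu,\nu,\tilde\mu,\tilde\nu\le H$. Then*
$$\int_0^1\!\!\int_{\mathbb R}\min(\mu_\alpha,\nu_\alpha)\,dx\,d\alpha\ge\frac{\kappa(s,\tilde s)}{2\ell H}.$$

*Proof.* Lemma A.1 gives $f_\alpha',g_\alpha'\ge1/H$ a.e., so $\mu_\alpha,\nu_\alpha\le H$. Hence $W\le2\ell H\min(\mu_\alpha,\nu_\alpha)$. Now apply (2) and (4). ∎

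## 4. Conclusion

The P–P plot decides which two-signed time series are joined by a geodesic. For signals in $L^3$, no finite-length path can change it unless one sign disappears along the way. When (6) holds, it can be changed at arbitrarily small extra length. Two questions remain. We have not computed the intrinsic distance when (6) fails, beyond the bound (7). We also do not know whether, under (6), nearly shortest paths can be chosen with $\mathcal E$ bounded in terms of the endpoints.

## A. Appendix

### A.1. Two Facts on Quantile Functions

The first fact is classical.

**Lemma A.1.** *Let $f:I\to\mathbb R$ be non-decreasing, and let $F$ be the distribution function of $\mu=f_\sharp s_0$. If $f'(u)$ exists and is positive, then $F(f(u))=u$ and $F'(f(u))=1/f'(u)$. Moreover, $\mu$ has a density if and only if $f'>0$ a.e.*

*Proof.* Since $F(x)=|\{f\le x\}|$, monotonicity gives $F(f(u)+y)=u+y/f'(u)+o(y)$. If $f'>0$ a.e., then $\mu$ is concentrated where $F$ has a finite derivative, and the singular part of $\mu$ gives no mass to that set. Conversely, $f(\{f'=0\})$ is Lebesgue null. So $\{f'=0\}$ is null when $\mu$ has a density. ∎

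**Lemma A.2.** *Let $\mu,\nu$ be any probability densities, with quantile functions $f,g$, and let $G$ be the distribution function of $\nu$. Then $\mu\perp\nu$ if and only if $(G\circ f)_\sharp s_0\perp s_0$.*

*Proof.* The last two measures are $G_\sharp\mu$ and $G_\sharp\nu$. If they are mutually singular, so are $\mu$ and $\nu$. Conversely, let $E$ be a Borel set with $\nu(E)=1$ and $\mu(E)=0$. For all but countably many $v\in I$ we have $G^{-1}(\{v\})=\{g(v)\}$. Those $v$ that also satisfy $g(v)\in E$ form a Borel set $E'$ of full measure with $G^{-1}(E')\subseteq E$. Thus $G_\sharp\mu(E')=0$. ∎

### A.2. A Path That Exchanges Two Lobes

**Proposition A.3.** *Assume (6). There is a Lipschitz path $(p_\alpha)$ from $\sigma=\mathbb 1_{(-1,0)}-\mathbb 1_{(0,1)}$ to $-\sigma$ such that every $p_\alpha$ is supported in $[-1,1]$, $\|p_\alpha^\pm\|=1$, and $\sup_\alpha\mathcal E(p_\alpha)<\infty$.*

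*Proof.* We refer to $\alpha$ as time.

*Scales.* Let $z:[0,\infty)\to[0,\infty)$ be the inverse of $y\mapsto\int_0^y d\xi/\Psi(1/\xi)$. Then $z(0)=0$, and $z'=\Psi(1/z)$ is non-increasing on $(0,\infty)$. By (6),
$$\int_0^m z'(r)^2\,dr=\int_{1/z(m)}^\infty\frac{\Psi(\lambda)}{\lambda^2}\,d\lambda\longrightarrow0\qquad(m\to0).$$
Put $m_0=1$ and $m_{k+1}=m_k/N_k$. Choose the integers $N_k\ge2$ so large that
$$\delta_k:=\int_0^{m_k}z'(r)^2\,dr\le8^{-k}\delta_0.$$
Let $T_k=2^{-k}m_k^2$, so that $T_0=1$ and $T_k=2N_k^2T_{k+1}$.

A *block* is a multiple of the indicator of an interval. An *$(m,r)$-dipole* consists of two adjacent blocks of opposite signs, each of mass $m$ and width $mz(r)$. Its height is $1/z(r)$, so its value of $\mathcal E$ is $2mz'(r)^2$.

*The recursion.* A *$k$-swap* will be a motion of duration $T_k$. It starts from an $(m_k,m_k)$-dipole with the positive block on the left, stays in the support of that dipole, and ends at its negative.

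Fix a depth $n$. An $n$-swap translates the two blocks through each other at constant speed. This is the only place where the signs overlap, and for now we keep the positive and negative densities separate.

For $k<n$, write $N=N_k$ and cut each of the two blocks into $N$ equal blocks. A positive block followed by a negative one then forms an $(m_{k+1},m_k)$-dipole. An *exchange* of such a pair has three stages:

1. Contract about the center through $(m_{k+1},r)$-dipoles, with $r$ decreasing from $m_k$ to $m_{k+1}$ at the rate $2m_{k+1}/T_{k+1}$.
2. Perform a $(k+1)$-swap.
3. Expand back to $r=m_k$ at the same rate.

Stages 1 and 3 each last $(N-1)T_{k+1}/2$, so an exchange lasts $NT_{k+1}$.

Number the blocks of each sign $0,\dots,N-1$ from the center outwards. Start the exchange of positive block $i$ with negative block $j$ at time
$$\big(Ni+(N+1)j\big)T_{k+1}\tag{8}$$
after the start of the $k$-swap. Blocks rest between their exchanges.

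To check this schedule, label the $2N$ initial positions $-N,\dots,N-1$ from left to right. Successive exchanges of one block start at least $NT_{k+1}$ apart, so they do not overlap in time. By induction on the starting time, at time (8) positive block $i$ has completed $j$ exchanges and is in position $j-i-1$. Negative block $j$ has completed $i$ exchanges and is in position $j-i$. So the two blocks are adjacent, and their exchange takes place inside these two positions. The last exchange ends at $(2N^2-1)T_{k+1}<T_k$. This defines the $k$-swap.

The times (8) are distinct multiples of $T_{k+1}$, since $j$ is determined modulo $N$. This has two consequences.

- At most one $(k+1)$-swap is in progress at any time. Here "in progress" refers to the open time interval.
- The values of $r$ of simultaneously contracting dipoles differ by at least $2m_{k+1}$. The same holds for expanding dipoles.

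*Estimates.* Run a $0$-swap and fix a time in $I$. For each $k$, at most one $k$-swap is in progress. For $k<n$, say that a block of this swap has *level $k$* if it is not taking part in a $(k+1)$-swap.

Since $z'$ is non-increasing, $m_{k+1}z'(r)^2\le\int_{r-m_{k+1}}^r z'^2$. These intervals of integration lie in $[0,m_k]$. They are disjoint among the contracting dipoles, and also among the expanding ones. Summing over the moving dipoles of level $k$ gives
$$\sum 2m_{k+1}z'(r)^2\le4\delta_k.\tag{9}$$
The resting blocks of level $k$ contribute at most $2m_kz'(m_k)^2\le2\delta_k$ to $\mathcal E$. So level $k$ contributes at most $6\delta_k$ in all.

Let $f^n_\alpha,g^n_\alpha$ be the quantile functions of the two densities. Particles of equal sign keep their order. Their trajectories are therefore $\alpha\mapsto f^n_\alpha(u)$ and $\alpha\mapsto g^n_\alpha(v)$, and these are continuous and piecewise $C^1$. A particle in a moving dipole of level $k$ has speed at most
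$$m_{k+1}z'(r)\cdot\frac{2m_{k+1}}{T_{k+1}}=2^{k+2}z'(r).$$
By (9), level $k$ contributes at most $4^{k+3}\delta_k$ to $\|\partial_\alpha f^n_\alpha\|_{L^2}^2+\|\partial_\alpha g^n_\alpha\|_{L^2}^2$. By Cauchy–Schwarz, $z(m_n)^2\le m_n\delta_n$, so the $n$-swap contributes at most
$$2m_n\big(m_nz(m_n)/T_n\big)^2\le2\cdot4^n\delta_n.$$
The total is at most $\sum_k4^{k+3}8^{-k}\delta_0=128\,\delta_0$. Thus the paths $(f^n_\alpha,g^n_\alpha)$ are Lipschitz in $L^2(I)^2$, uniformly in $n$.

*The limit.* The blocks of level $k$ do not depend on $n>k$. For $n'>n$, the functions $f_\alpha^{n'}$ and $f_\alpha^n$ differ only at the particles of the $n$-swap in progress. These form a set of measure at most $m_n$, and the difference there is at most $2m_nz(m_n)$. The same holds for $g$. So the paths converge uniformly to a Lipschitz path $(f_\alpha,g_\alpha)$.

For every $\alpha\in I$, the measures $(f_\alpha)_\sharp s_0$ and $(g_\alpha)_\sharp s_0$ are given by the positive and negative blocks of all levels. No mass is left over, because $m_n\to0$. These blocks have disjoint interiors, because those of level above $k$ lie in the interval occupied by the $(k+1)$-swap. Their sum $p_\alpha$ is therefore a signal with
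$$\|p^\pm_\alpha\|=1,\qquad \mathcal E(p_\alpha)\le6\sum_k\delta_k.$$
The path runs from a $(1,1)$-dipole to its negative. A mass-preserving dilation by $1/z(1)$ completes the proof. ∎

### A.3. An Anisotropic Jacobian Lemma

For functions of $(\alpha,x)$, write $J(A,B)=\partial_\alpha A\,\partial_xB-\partial_xA\,\partial_\alpha B$.

We use Lipschitz truncation in the following form (Acerbi & Fusco, 1984; Evans & Gariepy, 1992, §6.6.3). There is an absolute constant $c$ such that, for $B\in W^{1,1}(\mathbb R^2)$ and $\lambda>0$, some $c\lambda$-Lipschitz function $B_\lambda$ satisfies
$$\lambda\,|\{B_\lambda\ne B\}|\le c\int_{\{|\nabla B|>2\lambda\}}|\nabla B|.$$
It is obtained by extending $B$ from the set where the maximal function of $|\nabla B|$ is at most $4\lambda$.

**Lemma A.4.** *Suppose (6) fails. Let $A,B\in W^{1,1}(\mathbb R^2)$ have compact support. Suppose that measurable $\rho,\omega\ge0$ satisfy*
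$$|\partial_xA|+|\partial_xB|\le\rho,\qquad|\partial_\alpha A|+|\partial_\alpha B|\le\rho\omega,\qquad\int\rho\,\big(\Psi(\rho)^2+\omega^2\big)<\infty.$$
*If $J(A,B)\in L^1$, then $\int J(A,B)=0$.*

*Proof.* Increasing $\omega$, we may assume $\omega\ge\Psi(\rho)\ge1$. Fix $\lambda\ge1$ and put
$$P=\Psi(\lambda),\qquad\Theta=\rho\,(1+\omega/P),\qquad e(\lambda)=\lambda\int_{\{\omega\ge\Psi(\lambda)\}}\rho\omega.$$
Where $\omega<P$ we have $\rho<\lambda$, and so $\Theta<2\lambda$. Elsewhere $\Theta\le2\rho\omega/P$. Hence
$$\lambda P\int_{\{\Theta>2\lambda\}}\Theta\le2e(\lambda).\tag{10}$$

In the variables $(P\alpha,x)$, the gradient of $B$ is bounded by $\Theta$. Truncating in these variables gives a Lipschitz function $B_\lambda$ and a set $Z=\{B_\lambda\ne B\}$ with
$$|\partial_xB_\lambda|\le c\lambda,\qquad|\partial_\alpha B_\lambda|\le c\lambda P,\qquad\lambda|Z|\le c\int_{\{\Theta>2\lambda\}}\Theta.$$
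In particular, $|Z|\le c\lambda^{-1}\int\rho\omega\to0$ as $\lambda\to\infty$.

We have $\int J(A,B_\lambda)=0$, by integration by parts for smooth $A$ and then by approximation in $W^{1,1}$. Also $\nabla B_\lambda=\nabla B$ a.e. outside $Z$, and $|J(A,B_\lambda)|\le c\lambda P\Theta$. Using (10),
$$\Big|\int_{\mathbb R^2\setminus Z}J(A,B)\Big|\le c\lambda P\int_Z\Theta\le c\lambda P\Big(2\lambda|Z|+\int_{\{\Theta>2\lambda\}}\Theta\Big)\le c\,e(\lambda).$$

It remains to show that $\liminf_k e(2^k)=0$. Put $\gamma_k=\Psi(2^k)-\Psi(2^{k-1})\ge0$. Then
$$\sum_{k\ge1}2^{-k}\gamma_k\,e(2^k)=\int\rho\omega\sum_{k\ge1:\ \Psi(2^k)\le\omega}\gamma_k\le\int\rho\omega^2<\infty.$$
On the other hand, since (6) fails,
$$2\sum_{k\ge1}2^{-k}\gamma_k=\sum_{k\ge1}2^{-k}\Psi(2^k)-\Psi(1)=\infty.$$
These two facts force $\liminf_k e(2^k)=0$. ∎

### A.4. Conservation of the P–P Plot

**Proposition A.5.** *Suppose (6) fails. Let $(p_\alpha)_{\alpha\in[0,1]}$ be a Lipschitz path in $S$ with $\|p_\alpha^\pm\|=1$ and $\sup_\alpha\mathcal E(p_\alpha)<\infty$. Then $R_{p_\alpha}$ does not depend on $\alpha$.*

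*Proof.* Regard $\mu=p_\alpha^+$, $\nu=p_\alpha^-$ and their distribution functions $F,G$ as functions on $I\times\mathbb R$. A Lipschitz curve in the quadratic Wasserstein space solves a continuity equation with a square-integrable velocity (Ambrosio et al., 2008, Theorem 8.3.1). So there are Borel fields $V^\pm$ with
$$\partial_\alpha\mu+\partial_x(\mu V^+)=0,\qquad\partial_\alpha\nu+\partial_x(\nu V^-)=0,\qquad\iint\big(\mu|V^+|^2+\nu|V^-|^2\big)<\infty.$$
The fluxes are integrable, so we may integrate these equations in $x$. This gives $F,G\in W^{1,1}_{\rm loc}$ with
$$\nabla F=\mu\,(-V^+,1),\qquad\nabla G=\nu\,(-V^-,1).$$
Since $\mu\nu=0$, we have $J(G,F)=0$ a.e.

Let $\phi\in C^1[0,1]$ and $\zeta\in C_c^\infty(I\times\mathbb R)$. Choose $\chi\in C_c^\infty(I\times\mathbb R)$ equal to $1$ near the support of $\zeta$. Put
$$A=\zeta G,\qquad B=\chi\,\phi(F),\qquad\rho=c\,(1+\mu+\nu)\mathbb 1_{\operatorname{supp}\chi},\qquad\omega=\frac{1+\mu|V^+|+\nu|V^-|}{1+\mu+\nu}.$$
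For large $c$, the pointwise bounds of Lemma A.4 hold. Doubling and the bound on $\mathcal E$ give $\int\rho\Psi(\rho)^2<\infty$. Cauchy–Schwarz gives
$$(1+\mu+\nu)\,\omega^2\le1+\mu|V^+|^2+\nu|V^-|^2,$$
so $\int\rho\omega^2<\infty$. Finally,
$$J(A,B)=G\,\phi'(F)\,\mu\,(\partial_\alpha\zeta+V^+\partial_x\zeta)\in L^1.$$
By Lemma A.4, this function has integral zero.

Take $\zeta(\alpha,x)=\xi(\alpha)\theta(x/r)$, where $\xi\in C_c^\infty(I)$ and $\theta\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. Letting $r\to\infty$ gives
$$0=\int_I\xi'(\alpha)\int_{\mathbb R}G\,\phi'(F)\,\mu\,dx\,d\alpha=\int_I\xi'(\alpha)\int_IR_{p_\alpha}(u)\,\phi'(u)\,du\,d\alpha.$$
The last inner integral is continuous in $\alpha$ by (2), so it is constant on $[0,1]$. Since $\phi'$ is an arbitrary continuous function, $R_{p_\alpha}$ is constant. ∎
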